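\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{ass}[1]
  {\par\medskip\noindent\textbf{Assumption #1}\ \itshape}{\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\keep}{\mathbf{1}_i^{\chi}}

\begin{document}

\title{A SHORT CONSISTENCY PROOF\\ FOR THE DIAGNOSIS OF OMITTED FACTORS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the diagnostic criterion of Gagliardini, Ossola and
Scaillet detects omitted factors, and counts them consistently, in a large
unbalanced panel. The proof compares the singular values of the residual matrix
with those of the observed part of its common component. Two moment bounds,
bounded convergence and one matrix identity replace the ten lemmas of the
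original argument. We cover asset-specific regressors, dependent errors,
trimming, and all the penalties and growth rates allowed there. We make explicit
the conditions on the regressors that the original proof uses without listing
them, and show by example that a rank condition is indispensable.

\medskip\noindent\textit{JEL Classification:} C23, C38, C52, C58, G12.

\noindent\textit{Keywords:} unbalanced panel, approximate factor model, omitted
factors, model selection, singular values.
\end{abstract}

\section{Introduction}

A linear factor model supports arbitrage pricing when the part of returns that
it leaves unexplained can be diversified away (Ross (1976), Chamberlain and
Rothschild (1983)). A researcher who has chosen a set of observable factors
therefore needs to know whether a common factor remains in the errors.
Gagliardini, Ossola and Scaillet (2019, GOS19) answer this question by comparing
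the eigenvalues of the residual covariance matrix with a vanishing penalty.
Their main result, Proposition 1, is that the largest eigenvalue selects the
correct model with probability approaching one. Their Propositions 2 and 3
extend it to the number of omitted factors. All our references to GOS19 are to
the arXiv version dated July 2017.

Two strands of literature are close to this problem. The first estimates the
number of latent factors. Bai and Ng (2002), Onatski (2010) and Ahn and
Horenstein (2013) treat complete panels, and Bai and Ng (2020) simplify the
theory of principal components in that setting. Moon and Weidner (2018)
threshold the singular values of residuals from a regression with common slopes.
Jin, Miao and Su (2021) use cross-validation with randomly missing data, and
Zeng, Zeng and Zhu (2026) derive sharp thresholds for incomplete Gaussian panels
of comparable dimensions. These results do not cover the combination studied in
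GOS19, with one regression per asset, missing returns, dependent errors and a
cross-section that may be much larger than the time series. We know of no proof
for that setting other than theirs. The second strand is matrix completion from
a fixed sampling pattern. Bhojanapalli and Jain (2014) and Foucart et al.\
(2019) control the effect of missing entries on a low-rank matrix through the
distance, in operator norm, between the pattern and a matrix of rank one. We
borrow this idea.

In this paper, we prove the three propositions from the assumptions, without
using any lemma of GOS19. We keep their starting point, which is to split the
residuals into signal, noise and estimation error and to apply Weyl's
inequality. We also keep their bound on the truncated noise by the trace of a
matrix power, a device of Geman (1980) and Yin, Bai and Krishnaiah (1988). The
savings come from four observations. First, trimming only sets columns to zero,
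so it need not generate a remainder term. Second, one variance computation
disposes of both the truncation and the recentring of the errors. Third, the
lower bound on the signal needs convergence only on average across assets, and
one argument serves for all eigenvalues. Fourth, the signal is a linear function
of the matrix of observability indicators, and this function maps matrices of
rank one to matrices of rank at most the number of factors. The matrix theory
required consists of two textbook inequalities.

The hypotheses call for one clarification. The proof in GOS19 uses two
properties of the trimming that are missing from their list of assumptions. We
record them as Assumption A.12, and derive them in a few lines when the
regression has an intercept and satisfies the usual rank condition on the
observed dates. We also state their missing-at-random assumption in the joint
form in which they use it. We thus impose nothing that their proof does not use.
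Two examples show that Proposition 1 is false without a rank condition, and
false without joint independence.

Section 2 sets up the model. Section 3 treats the detection of an omitted
factor, and Section 4 the number of such factors. Appendix 1 lists the
regularity conditions and Appendix 2 contains the proofs. Appendix 3 checks
Assumption A.12 and gives the two examples.

\section{Factor model of asset returns}

We work with the random coefficient panel model of GOS19, which nests their
time-invariant and time-varying specifications. The excess return of asset
$i=1,\dots,n$ at date $t=1,\dots,T$ is
\begin{equation}
R_{i,t}=x_{i,t}'\beta_i+\varepsilon_{i,t},\qquad
\varepsilon_{i,t}=\theta_i'h_t+u_{i,t}. \label{model}
\end{equation}
The regressors $x_{i,t}\in\mathbb R^d$ are observable, the factors
$h_t\in\mathbb R^m$ are latent, and $d$ and $m$ are fixed. The indicator
$I_{i,t}$ equals one when $R_{i,t}$ is observed and zero otherwise.

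Assets are sampled from a population through i.i.d.\ labels
$\gamma_i\in[0,1]$, drawn independently of all the processes in the economy.
Thus $x_{i,t}=x_t(\gamma_i)$, $u_{i,t}=u_t(\gamma_i)$, $I_{i,t}=I_t(\gamma_i)$,
$\beta_i=\beta(\gamma_i)$ and $\theta_i=\theta(\gamma_i)$, and the data of every
asset have the same law. The idiosyncratic errors are centred:
$E[u_{i,t}|\gamma_i]=0$. Stacking over dates gives the vectors $\varepsilon_i$
and $u_i$, the $T\times d$ matrix $X_i$ and the $T\times m$ matrix $H$. We set
$\Theta=(\theta_1,\dots,\theta_n)'$.

The two rival models are
\[
\mathcal M_1:\ m=0,\ \text{so that }\varepsilon_{i,t}=u_{i,t},
\qquad\text{and}\qquad \mathcal M_2:\ m\ge1.
\]
We write $\mu_j(\cdot)$ for the $j$th largest eigenvalue of a symmetric matrix,
$\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and
w.p.a.\ 1 for ``with probability approaching one''. Assumptions keep the numbers
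they have in GOS19.

\begin{ass}{1}
Under $\mathcal M_2$: (i) $H'H/T$ has a positive definite probability limit
$\Sigma_h$; (ii) for some constant $C>0$, $\mu_1(\Theta'\Theta/n)\ge C$
w.p.a.\ 1.
\end{ass}

Assumption 2 of GOS19 makes the latent factors orthogonal to the regressors, and
their Assumption 3 requires $n=O(T^{\bar\gamma})$ and $T=O(n^{\gamma})$ for some
$\bar\gamma>0$ and $\gamma\in(0,1]$. We do not invoke either. What we need of
them is already contained in the moment conditions A.3 and A.6.

\section{Diagnostic criterion}

Let $T_i=\sum_tI_{i,t}$ and $\hat Q_{x,i}=T_i^{-1}\sum_tI_{i,t}x_{i,t}x_{i,t}'$.
For each asset, let $\hat\beta_i$ be the least squares estimator on the observed
dates, and let $\bar\varepsilon_i\in\mathbb R^T$ have entries
$I_{i,t}(R_{i,t}-x_{i,t}'\hat\beta_i)$. Assets with an ill-conditioned
regression or a short history are discarded through
\[
\keep=\mathbf 1\{CN(\hat Q_{x,i})\le\chi_{1,T},\ T/T_i\le\chi_{2,T}\},\qquad
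CN(Q)=\sqrt{\mu_1(Q)/\mu_d(Q)},
\]
where $\chi_{1,T},\chi_{2,T}\to\infty$. We set $CN(\hat Q_{x,i})=\infty$ if
$T_i=0$ or $\hat Q_{x,i}$ is singular. The criterion is
\begin{equation}
\xi=\hat\mu_1-g(n,T),\qquad\text{where}\quad
\hat\mu_j=\mu_j\Big(\frac1{nT}\sum_i\keep\,
\bar\varepsilon_i\bar\varepsilon_i'\Big). \label{crit}
\end{equation}
The penalty $g=g(n,T)$ is any sequence with $g\to0$ and $C_{n,T}^2\,g\to\infty$,
where $C_{n,T}^2=\min\{n,T\}$. All limits are taken as $n,T\to\infty$.

\begin{proposition}[Model selection rule]\label{P1}
Let Assumptions 1, A.1--A.10 and A.12 hold. Then
(a) $Pr(\xi<0\,|\,\mathcal M_1)\to1$, and
(b) $Pr(\xi>0\,|\,\mathcal M_2)\to1$.
\end{proposition}

The proof is organized around the $T\times n$ signal matrix $S$ with entries
$\keep I_{i,t}\theta_i'h_t/\sqrt{nT}$. Lemmas \ref{Lnoise} and \ref{Lfit} show
that noise and estimation error move every singular value by $o_p(\sqrt g)$, so
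the decision is governed by $S$. Under $\mathcal M_1$, this matrix is zero.
Under $\mathcal M_2$, premultiplying it by $H'/\sqrt T$ approximately returns
the loadings, up to invertible matrices on either side, so it cannot be small
(Lemma \ref{Lsignal}).

For the noise, GOS19 establish an almost sure bound. They follow Yin, Bai and
Krishnaiah (1988) and Bai and Yin (1993), with a dyadic Borel--Cantelli argument
for truncation, von Neumann's trace inequality for centring, and a summability
argument for the moments (their Lemmas 1, 7 and 8). A bound in mean square is
enough, and needs none of these steps. For the trimming, they import from
Gagliardini, Ossola and Scaillet (2016) the result that an asset is discarded
with probability smaller than any power of $1/T$. Since we leave $\keep$ inside
$S$, this probability plays no role in part (a), and only has to tend to zero in
part (b). For the signal, they also use the directions spanned by $H$, but rely
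on laws of large numbers that are uniform across assets, again from the 2016
paper. We use bounded convergence instead.

\section{Determining the number of factors}

For a fixed integer $k\ge0$, the rival models and the criterion become
\[
\mathcal M_1(k):\ m=k,\qquad \mathcal M_2(k):\ m\ge k+1,\qquad
\xi(k)=\hat\mu_{k+1}-g(n,T).
\]

\begin{ass}{4}
Under $\mathcal M_2(k)$, for some constant $C>0$,
$\mu_{k+1}(\Theta'\Theta/n)\ge C$ w.p.a.\ 1.
\end{ass}

\begin{proposition}[Model selection rule]\label{P2}
Let Assumptions 1(i), 4 and A.1--A.12 hold. Then
(a) $Pr(\xi(k)<0\,|\,\mathcal M_1(k))\to1$, and
(b) $Pr(\xi(k)>0\,|\,\mathcal M_2(k))\to1$.
\end{proposition}

Only part (a) needs a new argument, because missing entries can raise the rank
of $S$ above $k$. GOS19 treat one factor with the Courant--Fischer theorem,
after centring the indicators date by date. They then reduce $k$ factors to one
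by a block matrix inequality and an iterated Weyl inequality (their Lemmas 5, 9
and 10). We keep the centring and replace the rest by identity
\eqref{identity}, which exhibits a matrix of rank at most $k$ close to $S$.

\begin{proposition}\label{P3}
Let $\hat k$ be the smallest $k\in\{0,\dots,T-1\}$ with $\xi(k)<0$, and
$\hat k=T$ if there is none. Under Assumptions 1(i), 4 and A.1--A.12,
$Pr(\hat k=k_0\,|\,\mathcal M_1(k_0))\to1$.
\end{proposition}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Ahn, S.~C., and A.~R. Horenstein (2013). Eigenvalue ratio test for the
number of factors. \emph{Econometrica} 81, 1203--1227.
\item Bai, J., and S. Ng (2002). Determining the number of factors in
approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bai, J., and S. Ng (2020). Simpler proofs for approximate factor models of
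large dimensions. arXiv:2008.00254.
\item Bai, Z.~D., and Y.~Q. Yin (1993). Limit of the smallest eigenvalue of a
large dimensional sample covariance matrix. \emph{Annals of Probability} 21,
1275--1294.
\item Bhojanapalli, S., and P. Jain (2014). Universal matrix completion.
\emph{International Conference on Machine Learning}.
\item Chamberlain, G., and M. Rothschild (1983). Arbitrage, factor structure,
and mean-variance analysis on large asset markets. \emph{Econometrica} 51,
1281--1304.
\item Foucart, S., D. Needell, R. Pathak, Y. Plan, and M. Wootters (2019).
Weighted matrix completion from non-random, non-uniform sampling patterns.
arXiv:1910.13986.
\item Gagliardini, P., E. Ossola, and O. Scaillet (2016). Time-varying risk
premium in large cross-sectional equity data sets. \emph{Econometrica} 84,
985--1046.
\item Gagliardini, P., E. Ossola, and O. Scaillet (2019). A diagnostic criterion
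for approximate factor structure. \emph{Journal of Econometrics} 212, 503--521.
arXiv:1612.04990.
\item Geman, S. (1980). A limit theorem for the norm of random matrices.
\emph{Annals of Probability} 8, 252--261.
\item Horn, R.~A., and C.~R. Johnson (1991). \emph{Topics in Matrix Analysis}.
Cambridge University Press.
\item Jin, S., K. Miao, and L. Su (2021). On factor models with random missing:
EM estimation, inference, and cross validation. \emph{Journal of Econometrics}
222, 745--777.
\item Moon, H.~R., and M. Weidner (2018). Nuclear norm regularized estimation of
panel regression models. arXiv:1810.10987.
\item Onatski, A. (2010). Determining the number of factors from empirical
distribution of eigenvalues. \emph{Review of Economics and Statistics} 92,
1004--1016.
\item Ross, S.~A. (1976). The arbitrage theory of capital asset pricing.
\emph{Journal of Economic Theory} 13, 341--360.
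\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.
\item Yin, Y.~Q., Z.~D. Bai, and P.~R. Krishnaiah (1988). On the limit of the
largest eigenvalue of the large dimensional sample covariance matrix.
\emph{Probability Theory and Related Fields} 78, 509--521.
\item Zeng, P., Y. Zeng, and L. Zhu (2026). Missingness-adaptive factor
identification in high-dimensional data. arXiv:2604.18497.
\end{list}}

\section*{Appendix 1\quad Regularity conditions}

Assumptions A.1--A.11 are those of GOS19. The constant $M$ does not depend on
$n$, $T$, $i$ or $t$. Conditions on $h_t$ and $\theta_i$ are void when $m=0$. We
write $p_i=E[I_{i,t}|\gamma_i]$, which, as in GOS19, does not depend on $t$.

\begin{ass}{A.1}
$\displaystyle\frac1{n^2T^2}\sum_{i,j}\sum_{t_1,\dots,t_4}
E\big|E[u_{i,t_1}u_{i,t_2}u_{j,t_3}u_{j,t_4}\,|\,X_i,X_j,\gamma_i,\gamma_j]\big|
\le M$.
\end{ass}

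\begin{ass}{A.2}
$E|u_{i,t}|^q\le M$ for some $q\ge8$.
\end{ass}

\begin{ass}{A.3}
There are $\beta>2/q$, levels $\delta=\delta_n\ge n^\beta$ with
$\sqrt T/\delta^{q-1}\to0$, and integers $\ell=\ell_n\uparrow\infty$, such that
the variables $e_{i,t}=u_{i,t}\mathbf 1\{|u_{i,t}|\le\delta\}
-E[u_{i,t}\mathbf 1\{|u_{i,t}|\le\delta\}|\gamma_i]$ satisfy, with $t_0=t_\ell$,
\[
\sum_{i_1,\dots,i_\ell}\ \sum_{t_1,\dots,t_\ell}
E\Big|E\Big[\prod_{a=1}^{\ell}e_{i_a,t_{a-1}}e_{i_a,t_a}\,\Big|\,
\gamma_{i_1},\dots,\gamma_{i_\ell}\Big]\Big|\le(Mn)^\ell .
\]
\end{ass}

\begin{ass}{A.4}
$\|x_{i,t}\|\le M$ almost surely.
\end{ass}

\begin{ass}{A.5}
$\|h_t\|\le M$ and $\|\theta_i\|\le M$ almost surely.
\end{ass}

\begin{ass}{A.6}
\[
\frac1{n^2T^2}\sum_{i,j}\sum_{t_1,\dots,t_4}
E\big\|E[(x_{i,t_1}h_{t_1}')(x_{i,t_2}h_{t_2}')'(x_{j,t_3}h_{t_3}')
(x_{j,t_4}h_{t_4}')'\,|\,\gamma_i,\gamma_j]\big\|\le M.
\]
\end{ass}

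\begin{ass}{A.7}
The process $(I_t(\gamma))$ is independent of the process
$(x_t(\gamma),h_t,u_t(\gamma))$ that generates returns.
\end{ass}

\begin{ass}{A.8}
Let $\zeta_{i,t}$ be any of a) $I_{i,t}(h_th_t'-\Sigma_h)$, b) $I_{i,t}-p_i$,
c) $x_{i,t}x_{i,t}'-E[x_{i,t}x_{i,t}'|\gamma_i]$. For some
$\eta,\bar\eta\in(0,1]$ and $C_1,\dots,C_4>0$, and all $r>0$,
\[
Pr\Big(\Big\|\frac1T\sum_t\zeta_{i,t}\Big\|\ge r\,\Big|\,\gamma_i\Big)
\le C_1T\exp(-C_2r^2T^\eta)+C_3r^{-1}\exp(-C_4T^{\bar\eta}).
\]
\end{ass}

\begin{ass}{A.9}
$p_i\ge1/M$.
\end{ass}

\begin{ass}{A.10}
$\chi_{1,T}^4\chi_{2,T}^2=o(Tg)$.
\end{ass}

\begin{ass}{A.11}
$\mu_1(W)=O_p(C_{n,T}^{-2})$, where
$W=(\mathcal I-\bar{\mathcal I})(\mathcal I-\bar{\mathcal I})'/(nT)$, and the
$T\times n$ matrices $\mathcal I$ and $\bar{\mathcal I}$ have $(t,i)$ entries
$I_{i,t}$ and $n^{-1}\sum_jI_{j,t}$.
\end{ass}

\begin{ass}{A.12}
(i) W.p.a.\ 1, $\|\hat Q_{x,i}^{-1}\|_{op}\le M\chi_{1,T}^2$ for all $i$ with
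$\keep=1$. (ii) $Pr(CN(\hat Q_{x,i})>\chi_{1,T})\to0$.
\end{ass}

GOS19 display Assumption A.7 as independence between the indicators and the
errors. They explain it as independence from the generation of returns, and use
it in that form when they condition on the indicators in the proofs of their
Lemmas 2(ii) and 3(ii). Assumption A.12(i) is asserted in the proof of their
Lemma 2(ii). Assumption A.12(ii) is weaker than the bound
$Pr(\keep=0)=O(T^{-b})$, for all $b>0$, on which their Lemma 2(i) rests. We
return to both assumptions in Appendix 3.

Our proofs use less than is listed. It suffices to have $q\ge4$ in A.2, any
$\delta\ge n^{2/q}$ and $\ell\ge1$ in A.3, convergence to zero in probability of
the averages in A.8 a) and b), and $\chi_{1,T}^2\chi_{2,T}=o(Tg)$ in A.10.

\section*{Appendix 2\quad Proofs}

Let $s_j(A)=\mu_j(AA')^{1/2}$ be the $j$th singular value of $A$. We use two
standard inequalities for conformable matrices (Horn and Johnson (1991), Theorem
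3.3.16):
\begin{align}
|s_j(A+B)-s_j(A)|&\le\|B\|_{op}\le\|B\|, \label{weyl}\\
s_j(BAC)&\le\|B\|_{op}\,s_j(A)\,\|C\|_{op}. \label{prod}
\end{align}
We also note how indicators are removed from a moment. Fix some assets, with
vector of labels $\boldsymbol\gamma$. Let $J$ be a product of their indicators
$I_{i,t}$, and let $Y$ be an integrable function of their labels, regressors and
errors and of the factors. By Assumption A.7,
\begin{equation}
E[JY]=E\big[E[J|\boldsymbol\gamma]\,E[Y|\boldsymbol\gamma]\big]
\le E\big|E[Y|\boldsymbol\gamma]\big|. \label{mask}
\end{equation}

\subsection*{A.2.1\quad Proof of Proposition \ref{P1}}

Let $D_i=\diag(I_{i,1},\dots,I_{i,T})$, and let $P_i$ be the orthogonal
projection on the columns of $D_iX_i$. For a retained asset,
\[
\bar\varepsilon_i=D_i\varepsilon_i-D_iX_i(\hat\beta_i-\beta_i)
=D_iH\theta_i+D_iu_i-P_i\varepsilon_i .
\]
Multiply the vectors $D_iH\theta_i$, $D_iu_i$ and $P_i\varepsilon_i$ by
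$\keep/\sqrt{nT}$, and take the results as the $i$th columns of $T\times n$
matrices $S$, $N$ and $F$. Then $\hat\mu_j^{1/2}=s_j(S+N-F)$.

\begin{lemma}\label{Lnoise}
Under Assumptions A.2, A.3 and A.7, $E\|N\|_{op}^2\le2M(1/n+1/T)$.
\end{lemma}

\begin{lemma}\label{Lfit}
Under Assumptions A.1, A.2, A.4--A.7 and A.12(i),
$\|F\|^2=O_p(\chi_{1,T}^2\chi_{2,T}/T)$.
\end{lemma}

Both rates are $o(g)$, by $C_{n,T}^2\,g\to\infty$ and Assumption A.10. Hence
\eqref{weyl} gives, for any $m\ge0$,
\begin{equation}
\max_j\big|\hat\mu_j^{1/2}-s_j(S)\big|\le\|N\|_{op}+\|F\|=o_p(\sqrt g).
\label{key}
\end{equation}

\textbf{a)} Under $\mathcal M_1$ we have $S=0$. So $\hat\mu_1=o_p(g)$, and
$\xi<0$ w.p.a.\ 1.

\textbf{b)} Under $\mathcal M_2$ we use the following bound.

\begin{lemma}\label{Lsignal}
Under Assumptions 1(i), A.5, A.8, A.9 and A.12(ii), for $1\le j\le m$,
\[
s_j(S)\ge M^{-2}\mu_m(\Sigma_h)\,\mu_j(\Theta'\Theta/n)^{1/2}-o_p(1).
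\]
\end{lemma}

By \eqref{key}, Lemma \ref{Lsignal} with $j=1$ and Assumption 1(ii), $\hat\mu_1$
exceeds a positive constant w.p.a.\ 1. Since $g\to0$, we get $\xi>0$ w.p.a.\ 1.

\subsection*{A.2.2\quad Proof of Proposition \ref{P2}}

\textbf{a)} Let $m=k$. For $a=1,\dots,k$, set $A_a=\diag(h_{t,a})_{t\le T}$ and
$B_a=\diag(\keep\theta_{i,a})_{i\le n}$. These matrices have operator norm at
most $M$. Comparing entries shows that
\begin{equation}
S=\frac1{\sqrt{nT}}\sum_{a=1}^kA_a\,\mathcal I\,B_a. \label{identity}
\end{equation}
All columns of $\bar{\mathcal I}$ are equal. Replacing $\mathcal I$ by
$\bar{\mathcal I}$ in \eqref{identity} therefore gives a matrix of rank at most
$k$. By \eqref{weyl} and Assumption A.11,
\[
s_{k+1}(S)\le\frac{kM^2}{\sqrt{nT}}\,\|\mathcal I-\bar{\mathcal I}\|_{op}
=kM^2\mu_1(W)^{1/2}=o_p(\sqrt g).
\]
Then \eqref{key} yields $\hat\mu_{k+1}=o_p(g)$, and $\xi(k)<0$ w.p.a.\ 1.

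\textbf{b)} Let $m\ge k+1$. By \eqref{key}, Lemma \ref{Lsignal} with $j=k+1$ and
Assumption 4, $\hat\mu_{k+1}$ exceeds a positive constant w.p.a.\ 1. So
$\xi(k)>0$ w.p.a.\ 1.

\subsection*{A.2.3\quad Proof of Proposition \ref{P3}}

Since $\xi(k)$ is nonincreasing in $k$, we have $\hat k=k_0$ as soon as
$\xi(k_0)<0$ and, if $k_0\ge1$, $\xi(k_0-1)>0$. Both hold w.p.a.\ 1 by
Proposition \ref{P2}, because $\mathcal M_1(k_0)$ is a case of
$\mathcal M_2(k_0-1)$.

\subsection*{A.2.4\quad Proof of Lemma \ref{Lnoise}}

Let $v_{i,t}=u_{i,t}-e_{i,t}$, and let $\mathcal E$ and $\mathcal V$ be the
$T\times n$ matrices with entries $I_{i,t}e_{i,t}$ and $I_{i,t}v_{i,t}$. Since
$E[u_{i,t}|\gamma_i]=0$, the variable $v_{i,t}$ equals
$u_{i,t}\mathbf 1\{|u_{i,t}|>\delta\}$ minus its conditional mean given
$\gamma_i$. As $\delta^{q-2}\ge n^{2-4/q}\ge n$,
\[
E[v_{i,t}^2]\le E[u_{i,t}^2\mathbf 1\{|u_{i,t}|>\delta\}]\le M\delta^{2-q}
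\le M/n,\qquad\text{so that}\quad E\|\mathcal V\|^2\le MT.
\]
Next, we expand a trace, apply \eqref{mask} to each term, and use Assumption
A.3:
\[
E\|\mathcal E\|_{op}^{2\ell}\le E\Tr[(\mathcal E\mathcal E')^\ell]
=\sum_{i_1,\dots,i_\ell}\ \sum_{t_1,\dots,t_\ell}
E\prod_{a=1}^{\ell}I_{i_a,t_{a-1}}I_{i_a,t_a}e_{i_a,t_{a-1}}e_{i_a,t_a}
\le(Mn)^\ell .
\]
Jensen's inequality gives $E\|\mathcal E\|_{op}^2\le Mn$. Finally,
$N=(\mathcal E+\mathcal V)\diag(\keep)/\sqrt{nT}$, so
$E\|N\|_{op}^2\le2(Mn+MT)/(nT)$.

\subsection*{A.2.5\quad Proof of Lemma \ref{Lfit}}

For a retained asset,
$\|P_i\varepsilon_i\|^2\le T_i^{-1}\|\hat Q_{x,i}^{-1}\|_{op}
\|X_i'D_i\varepsilon_i\|^2$ and $T_i^{-1}\le\chi_{2,T}/T$. By Assumptions
A.12(i) and A.5, w.p.a.\ 1,
\[
\|F\|^2\le\frac{2M\chi_{1,T}^2\chi_{2,T}}{T}\cdot\frac1{nT}\sum_i
\big(\|X_i'D_iu_i\|^2+M^2\|X_i'D_iH\|^2\big).
\]
Both $X_i'D_iu_i$ and $X_i'D_iH$ have the form $G_i=\sum_tI_{i,t}w_{i,t}$, with
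$w_{i,t}=x_{i,t}u_{i,t}$ or $w_{i,t}=x_{i,t}h_t'$. It remains to show, in each
case, that the $d\times d$ matrix $\Gamma=(nT)^{-1}\sum_iG_iG_i'$ has trace
$O_p(1)$. By \eqref{mask},
\[
E\Tr(\Gamma^2)\le\frac1{n^2T^2}\sum_{i,j}\sum_{t_1,\dots,t_4}
E\big|E[\Tr(w_{i,t_1}w_{i,t_2}'w_{j,t_3}w_{j,t_4}')\,|\,\gamma_i,\gamma_j]\big|.
\]
In the first case, the trace on the right is
$u_{i,t_1}u_{i,t_2}u_{j,t_3}u_{j,t_4}$ times a function of $(X_i,X_j)$ bounded
by $M^4$. Conditioning further on $(X_i,X_j)$ and using Assumption A.1 bounds
the right side by $M^5$. In the second case, $|\Tr A|\le\sqrt d\,\|A\|$ and
Assumption A.6 bound it by $\sqrt d\,M$. Since
$(\Tr\Gamma)^2\le d\Tr(\Gamma^2)$, the lemma follows.

\subsection*{A.2.6\quad Proof of Lemma \ref{Lsignal}}

By Assumption A.8 a) and b), $T_i/T\to p_i$ and $H'D_iH/T\to p_i\Sigma_h$ in
probability. Since $p_i\ge1/M$ and $\chi_{2,T}\to\infty$, Assumption A.12(ii)
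then gives $\keep\to1$ in probability. The matrices
$\Delta_i=\keep H'D_iH/T-p_i\Sigma_h$ are thus $o_p(1)$. They are bounded and
identically distributed, so $E\|\Delta_i\|^2=E\|\Delta_1\|^2\to0$.

Let $B=\Sigma_h\Theta'\diag(p_i)/\sqrt n$. The $i$th column of $H'S/\sqrt T-B$
is $\Delta_i\theta_i/\sqrt n$, so
$E\|H'S/\sqrt T-B\|^2\le M^2E\|\Delta_1\|^2\to0$. As $\|H/\sqrt T\|_{op}\le M$,
inequalities \eqref{prod} and \eqref{weyl} give
\[
M\,s_j(S)\ge s_j(H'S/\sqrt T)\ge s_j(B)-o_p(1)
\ge M^{-1}\mu_m(\Sigma_h)\,s_j(\Theta'/\sqrt n)-o_p(1).
\]
The last step is \eqref{prod} applied to
$\Theta'/\sqrt n=\Sigma_h^{-1}B\diag(1/p_i)$.

\section*{Appendix 3\quad Check of Assumption A.12 and two counterexamples}

\subsection*{A.3.1\quad Check of Assumption A.12}

For part (i), a retained asset satisfies
$\|\hat Q_{x,i}^{-1}\|_{op}\le\chi_{1,T}^2/\mu_1(\hat Q_{x,i})$. If the
regression has an intercept, as do all the specifications estimated in GOS19,
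then $\hat Q_{x,i}$ has a diagonal entry equal to one, so
$\mu_1(\hat Q_{x,i})\ge1$.

For part (ii), suppose that $\hat Q_{x,i}$ converges in probability to an almost
surely nonsingular matrix $Q_i$, which is the usual rank condition. Then
$CN(\hat Q_{x,i})=O_p(1)$, while $\chi_{1,T}\to\infty$. Given A.8 b) and A.9,
the rank condition holds if $Q_i=E[x_{i,t}x_{i,t}'|\gamma_i]$ is nonsingular and
constant over time, and the bound in A.8 applies to
$I_{i,t}(x_{i,t}x_{i,t}'-Q_i)$.

In this last case, a union bound gives $\max_i\|\hat Q_{x,i}-Q_i\|=o_p(1)$ when
$n=O(T^{\bar\gamma})$. Part (i) then also holds without an intercept, provided
$\mu_1(Q_i)$ is bounded away from zero.

\subsection*{A.3.2\quad A rank condition cannot be omitted}

Let $z_t$, $h_t$, $\sigma$ and $\sigma'$ be independent fair signs. Set
\[
x_{i,t}=\big(1,\ z_t\mathbf 1\{(-1)^t=\sigma\}\big)',\qquad
I_{i,t}=\mathbf 1\{(-1)^t=\sigma'\},\qquad \theta_i=1,\qquad u_{i,t}=0.
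\]
This is a case of $\mathcal M_2$, with common regressors that are independent of
$h_t$ and have the nonsingular second moment $\diag(1,1/2)$. Assumptions
A.1--A.3 hold because $u_{i,t}=0$. In A.6, at most $3T^2$ quadruples of dates
contribute. In A.8, each entry of each average is either at most $1/T$ in
absolute value or controlled by Hoeffding's inequality. Also $p_i=1/2$ and
$W=0$. Thus all the assumptions listed in GOS19 hold, for any admissible growth
rates and trimming constants. Yet when $\sigma\ne\sigma'$ the second regressor
vanishes on all observed dates, every asset is discarded, and $\xi=-g$. So
$Pr(\xi>0)\le1/2$, and the conclusion of Proposition \ref{P1}(b) fails.

\subsection*{A.3.3\quad Independence in Assumption A.7 must be joint}

Let $n=T$ and $m=0$, and let $u_{i,t}$, $y_{i,t}$ and $z_t$ be independent fair
signs. Set
\[
x_{i,t}=(1,\ y_{i,t}+z_t)',\qquad I_{i,t}=\mathbf 1\{u_{i,t}=y_{i,t}\}.
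\]
The errors are independent of the indicators, and also of the regressors, but
not of the pair. An $n\times n$ matrix $U$ of independent fair signs satisfies
$Pr(\|U\|_{op}>C(\sqrt n+r))\le2e^{-r^2}$ for all $r>0$ and an absolute constant
$C$ (Vershynin (2018), Theorem 4.4.5). Applied to $(2I_{i,t}-1)$, this gives
A.11. Applied to $U=(u_{i,t})$, it gives A.3 with $\ell=\lceil\log n\rceil$,
since the sum there equals $E\Tr[(UU')^\ell]\le nE\|U\|_{op}^{2\ell}$.
Assumptions A.1 and A.8 follow by counting quadruples and by Hoeffding's
inequality, $p_i=1/2$, and A.12 holds because $\hat Q_{x,i}\to\diag(1,2)$.

On the observed dates the second regressor equals $u_{i,t}+z_t$, so
$\hat\beta_i-\beta_i\to(0,1/2)'$ in probability. With $z=(z_1,\dots,z_T)'$, it
follows that $z'\bar\varepsilon_i/T\to-1/4$. By bounded convergence,
\[
\hat\mu_1\ge\frac1n\sum_i\keep\,(z'\bar\varepsilon_i/T)^2\to\frac1{16}
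\quad\text{in probability},
\]
and the conclusion of Proposition \ref{P1}(a) fails.

\end{document}
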